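# The Communication Cost of Distributed Learning with Infinitely Many Hypotheses and Private Likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $n$ agents observes signals that depend on a common unknown hypothesis, and each likelihood function is known only to its owner. We determine how many bits the agents must exchange to learn as well as a central Bayesian observer. Let the hypothesis be uniform on $[0,1]^d$, let the likelihoods have smoothness $s\ge1$, and let each signal take at most $m+1$ values, with $m=\infty$ allowed. The best Hellinger accuracy that can be guaranteed with $B$ bits is $B^{-\gamma+o(1)}$, where
$$\gamma=\frac sd+\frac1{(n-1)\min\{m,d\}} .$$
Sampling from the centralized posterior after $k$ observations per agent costs $k^{1/(2\gamma)+o(1)}$ bits. The lower bound holds for all interactive protocols, and a particle method guided by local polynomial approximations attains it. For finite signal sets, links of bounded bandwidth therefore sustain the centralized learning rate if $\gamma>1/2$ and cannot if $\gamma<1/2$. Communicating the whole belief is polynomially more expensive than learning. We also treat countable hypothesis sets.

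## I. Introduction

In a sensor network, a node usually knows how its own measurements respond to the environment but has no model of the other nodes. Non-Bayesian learning rules, beginning with [1], are designed for this situation. The agents exchange beliefs over a common set of hypotheses, so nobody needs to interpret anybody else's data.

Nedić, Olshevsky and Uribe [2] extended these rules to countable and continuous hypothesis sets. A belief is then an infinite object. Their paper closes by asking what happens when beliefs are replaced by finitely many parameters, as in mixture models or particle filters.

Later work gives concentration bounds [3] and Bernstein–von Mises theorems [4] for exact belief exchange. Quantized and compressed rules are known for finitely many hypotheses [5], [6]. Basis expansions of the likelihood are used in distributed particle filters [7], and a fixed number of particles gives nearly the parametric rate in a fixed regular model [8]. Lower bounds for estimation under communication constraints [9], [10] assume a publicly known model. The parties in [11] hold private distributions, but they estimate the mean of a public function. None of these works gives the amount of communication that private likelihoods require.

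The distinction is substantial. With public likelihoods and finite signal sets, the agents can announce their counts and recover the exact posterior with $O(\log k)$ bits. We show that with private likelihoods the cost is a power of $k$, and we find the power.

*The paper makes three contributions.* The main one is the exact communication exponent for a continuum of hypotheses, for every dimension, smoothness $s\ge1$, number of agents and signal space (Theorem 2). Its proof uses a new information inequality for smooth models that requires no identifiability (Lemma 5). The second is a separation: approximating the whole centralized belief, or learning at every hypothesis rather than at most of them, is as expensive as publishing the likelihood functions (Theorem 3). The third is that $M$ plausible hypotheses with no structure cost about $M^{1-1/n}$ bits (Theorem 1).

Several ideas come from elsewhere. The exponent $1-1/n$ is that of set disjointness under product distributions [12], [13]. The lower bound in Theorem 1 is essentially a planted form of those results, and we include a short proof because the continuum case reuses it. Our sampler is importance resampling [14], with a sample size governed by the typical density ratio, as in [15]. Approximating first and randomizing afterwards goes back to Bakhvalov's integration method [16]. The geometric input is a covering theorem of Yomdin [17].

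Section II sets up the problem, and Section III describes the sampler. Sections IV and V treat countable and continuous hypothesis sets. Section VI concludes.

**Notation.** Superscripts index agents. Total variation distance is $\|\cdot\|_{TV}$, Lebesgue measure is $|\cdot|$, and $x_+=\max\{x,0\}$. We identify a distribution with its mass function or density. The positive constants $c,C$ may change from line to line. They depend on $n$ and on the fixed parameters of the statement, but never on $k$ or on the likelihoods.

## II. Problem Formulation

Fix $n\ge2$ agents on a connected graph, and a hypothesis set $\Theta$ with a commonly known prior $\pi$. Unless stated otherwise, the true hypothesis $\theta^*$ is drawn from $\pi$. Agent $j$ observes $Y^j=(S^j_1,\dots,S^j_k)$. Given $\theta^*$, all signals are independent, and those of agent $j$ have density $\ell^j(\cdot|\theta^*)$. The function $\ell^j$ is jointly measurable and is *known only to agent $j$*. In source localization, for example, $\ell^j$ encodes the position of sensor $j$, its calibration and the surrounding terrain.

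Let $p^j(y|\theta)$ be the density of $Y^j$. Write $p^j(y|F)$ for its $\pi$-average over a set $F\subseteq\Theta$, and put $p^j(y)=p^j(y|\Theta)$. The same symbols without a superscript refer to $Y=(Y^1,\dots,Y^n)$. The *centralized belief* $\mu$ is the law of $\theta^*$ given $Y$. The *local belief* $\mu^j$ is its law given $Y^j$.

**Definition 1.** In a *protocol*, the agents take turns announcing bits. The speaker is determined by the earlier bits and a shared random string. The announced bit may also depend on the speaker's likelihood, signals and private randomness. The output is a function of the announced bits and the shared string. The *cost* is the largest possible number of announced bits. Local computation is free.

The graph affects only the constants. An announcement can be relayed along a spanning tree, and any message sent on a link can be announced instead.

As in [2], accuracy is measured through the signal distributions. Put $\psi^j(\theta)=\sqrt{\ell^j(\cdot|\theta)}\in L^2$, and define the Hellinger distances
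$$h_j(\theta,\theta')=\|\psi^j(\theta)-\psi^j(\theta')\|,\qquad h^2=\sum_{j=1}^nh_j^2 .$$

**Definition 2.** A protocol with output $\hat\theta\in\Theta$ *learns to accuracy $\varepsilon$* if $\mathbb P(h(\hat\theta,\theta^*)\le\varepsilon)\ge3/4$. Its *sampling error* is $\mathbb E\|\mathrm{Law}(\hat\theta|Y)-\mu\|_{TV}$, which equals the total variation distance between the laws of $(\hat\theta,Y)$ and $(\theta^*,Y)$.

Sampling is the stronger goal. Suppose each signal takes at most $m+1$ values, and let $\hat\psi^j$ be the square root of the empirical distribution of $Y^j$. Bounding the squared Hellinger distance by the chi-square divergence gives
$$\mathbb E\sum_j\|\hat\psi^j-\psi^j(\theta^*)\|^2\le nm/k .$$
By Markov's inequality and the triangle inequality, sampling error at most $1/8$ implies learning to accuracy $8\sqrt{nm/k}$.

We use two standard facts. First, the laws of $L$ rounds of signals under $\theta$ and $\theta'$ have
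$$\text{total variation distance}\le\sqrt L\,h(\theta,\theta'),\qquad\text{Hellinger affinity}\le e^{-Lh^2(\theta,\theta')/2}.\tag{1}$$
The same holds for one agent, with $h_j$ in place of $h$. Second, if $X$ has density $p$, then
$$\mathbb P\big(q(X)>p(X)/\omega\big)\le\omega,\qquad\mathbb P\big(q(X)<p(X)/2\big)\le2\|p-q\|_{TV}.\tag{2}$$
Here $q$ is any subprobability density in the first bound and any probability density in the second.

## III. Distributed Learning Algorithm

All our sampling protocols end with the same step. Let $\Theta$ have $M\ge2$ elements, each of positive prior mass. Let $Q$ be a *proposal*: an average of at most $n+1$ distributions on $\Theta$, called its components. Each component is a function of the likelihoods and signals and is known to a designated agent. Given $R\ge1$ and $\omega\in(0,1)$, the agents proceed as follows.

1. They draw $N=\lceil R/\omega^2\rceil$ independent particles from $Q$. For each particle, the shared string selects a component, whose owner draws the particle and announces it.
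2. At each particle $\theta$, every agent $j$ announces $\mu^j(\theta)$ rounded down, and the owners announce the component probabilities rounded up. Rounding is to multiples of $\omega^2/(RM)$. Call the resulting values $\bar\mu^j(\theta)$ and $\bar Q(\theta)$.
3. They output one particle, chosen with probability proportional to $\pi(\theta)^{1-n}\prod_j\bar\mu^j(\theta)/\bar Q(\theta)$. If all weights vanish, the output is arbitrary.

**Proposition 1.** *This procedure costs at most $CR\omega^{-2}\log(RM/\omega)$ bits. Its sampling error is at most $2\Delta+(2n+5)\omega$, where*
$$\Delta=\mathbb E\sum_\theta\big(\mu(\theta)-RQ(\theta)\big)_+\le\mathbb P\big(\mu(\theta^*)>RQ(\theta^*)\big).$$

*Proof.* The cost bound and the bound on $\Delta$ are immediate. Condition on $Y$. Since $\mu\propto\pi^{1-n}\prod_j\mu^j$, the weights may be scaled so that they would equal $\mu/Q$ without rounding. The rounded weights then satisfy $w\le\mu/Q$.

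Let $G$ be the set where $\mu\le2RQ$ and all of $\mu,\mu^1,\dots,\mu^n$ are at least $\omega/M$. On $G$ we have $Q\ge\omega/(2RM)$, so
$$(1-(n+2)\omega)\,\mu/Q\le w\le2R .$$
The weight of a particle has mean at most one. By Jensen's inequality, a point $\theta\in G$ is output with probability at least
$$NQ(\theta)\frac{w(\theta)}{w(\theta)+N-1}\ge(1-(n+4)\omega)\,\mu(\theta).$$
The conditional error is therefore at most $\mu(G^c)+(n+4)\omega$.

Any posterior on $M$ points gives $\theta^*$ mass below $\omega/M$ with probability at most $\omega$. Also, $\mu\le2(\mu-RQ)$ wherever $\mu>2RQ$. Hence $\mathbb E\mu(G^c)\le2\Delta+(n+1)\omega$. ∎

### A. Choice of the proposal

Fix an agent $i$. For $j\ne i$, let $q^j(\cdot|\theta)$ be subprobability densities standing in for the likelihoods that agent $i$ does not know. Set
$$Q(\theta)\propto\pi(\theta)\,p^i(Y^i|\theta)\prod_{j\ne i}q^j(Y^j|\theta).$$
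The normalizing constant $q(Y)$ is a subprobability density in $Y$. By (2), with probability at least $1-\omega$,
$$\frac{\mu(\theta^*)}{Q(\theta^*)}=\frac{q(Y)}{p(Y)}\prod_{j\ne i}\frac{p^j(Y^j|\theta^*)}{q^j(Y^j|\theta^*)}\le\frac1\omega\prod_{j\ne i}\frac{p^j(Y^j|\theta^*)}{q^j(Y^j|\theta^*)}.\tag{3}$$
The choice $q^j(y|\theta)=p^j(y)$ gives $Q=\mu^i$, and then $q(Y)$ does not depend on $i$. So with probability at least $1-\omega$, for all $i$,
$$\frac{\mu(\theta^*)}{\mu^i(\theta^*)}\le\frac1\omega\prod_{j\ne i}A_j,\qquad A_j=\frac{p^j(Y^j|\theta^*)}{p^j(Y^j)}.\tag{4}$$
Both bounds hold on any hypothesis set.

## IV. Countable Hypothesis Set

In this section $\Theta$ is countable and the likelihoods are arbitrary.

**Theorem 1.** *Let $k\ge1$ and $M\ge2$.*

*(a) If some $M$ hypotheses have total prior mass at least $1-\delta$, there is a protocol of cost $C_\delta M^{1-1/n}\log M$ whose sampling error is at most $3\delta$ for all likelihoods.*

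*(b) If $M$ is large and no $M$ hypotheses have total prior mass above $1/2$, every protocol whose sampling error is at most $1/16$ for all likelihoods costs at least $cM^{1-1/n}$.*

The upper bound rests on an alternative that returns in Section V. If one agent has learned much, few candidates remain. If no agent has, the local beliefs are good proposals.

The lower bounds use the following problem. Let $\mathbb G$ be a finite cyclic group or a torus. Agent $j$ holds $v^j\in\mathbb G$ and shifts $\alpha^j_1,\dots,\alpha^j_V\in\mathbb G$, where all shifts are independent and uniform. Under $\mathbb P_0$, the $v^j$ are uniform and independent of each other and of the shifts. Under $\mathbb P_1$, we have $v^j=u+\alpha^j_z$ for all $j$, where $(z,u)$ is an independent uniform element of $\{1,\dots,V\}\times\mathbb G$.

**Lemma 1.** *For a protocol of cost $B$ on these inputs, the laws of the output under $\mathbb P_0$ and $\mathbb P_1$ are within $\sqrt{nB/(2V)}$ in total variation.*

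*Proof.* By convexity we may fix all the randomness of the protocol. Put $x^j_z=v^j-\alpha^j_z$. Under $\mathbb P_0$, all the $v^j$ and $x^j_z$ are independent and uniform. Under $\mathbb P_1$, the only change is that $x^1_z=\dots=x^n_z=u$ at the selected index $z$.

The inputs producing a given transcript form a product set $T=T_1\times\dots\times T_n$. Suppose $\mathbb P_0(T)>0$, and let $\rho^j_z$ be the density of $x^j_z$ under $\mathbb P_0(\cdot|T_j)$ with respect to the uniform law. Then
$$\frac{\mathbb P_1(T)}{\mathbb P_0(T)}=\mathbb E_{z,u}\prod_j\rho^j_z(u)\ge1-\sum_j\mathbb E_{z,u}\big(1-\rho^j_z(u)\big)_+ .$$
Relative entropy with respect to a product measure is superadditive, so $\sum_zD_{KL}(\rho^j_z\|1)\le\ln(1/\mathbb P_0(T_j))$. The Pinsker and Cauchy–Schwarz inequalities give
$$1-\frac{\mathbb P_1(T)}{\mathbb P_0(T)}\le\sqrt{\frac{n\ln(1/\mathbb P_0(T))}{2V}} .$$
Average the positive part over transcripts under $\mathbb P_0$. The claim follows from Jensen's inequality, because the entropy of the transcript is at most $B\ln2$. ∎

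*Proof of Theorem 1.* (a) Condition the prior on the $M$ hypotheses. This changes the sampling error by at most $2\delta$. Take $Q=\frac1n\sum_j\mu^j$, and let $i$ maximize $A_i$.

With probability at least $1-2\omega$, both (4) and $\pi(\theta^*)\ge\omega/M$ hold. Since $\mu(\theta^*)\le1$ and $\mu^i(\theta^*)=A_i\pi(\theta^*)$, we obtain
$$\frac{\mu(\theta^*)}{Q(\theta^*)}\le\frac n\omega\min\Big\{\frac M{A_i},\,A_i^{n-1}\Big\}\le\frac n\omega M^{1-1/n}.$$
Apply Proposition 1 with this value of $R$ and $\omega=\delta/(2n+9)$.

(b) Outside the $M$ most probable hypotheses, each atom has mass at most $1/(2M)$ and the total mass is at least $1/2$. We can therefore form $\lfloor M/2\rfloor$ disjoint groups with masses in $[1/(2M),1/M]$. Put $K=\lceil(8M)^{1/n}\rceil$ and $V=\lfloor M/(2K)\rfloor$. Label $VK\ge M/4$ of the groups by the pairs $(z,u)\in\{1,\dots,V\}\times\mathbb Z_K$.

Let every signal of agent $j$ equal $u+\alpha^j_z$ on group $(z,u)$, and a blank symbol elsewhere. Run the protocol with all signals of agent $j$ equal to $v^j$. Then let each agent announce whether $\hat\theta$ would produce that signal.

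The posterior is supported on hypotheses that pass these checks, and the prior law of the label dominates $1/8$ times the uniform law. So under $\mathbb P_1$, all agents accept with probability at least $1-8/16=1/2$. Under $\mathbb P_0$, an acceptable label exists with probability at most $VK/K^n\le1/16$. Lemma 1 gives $B+n\ge cV$. ∎

## V. Continuum of Hypotheses

Now let $\Theta=[0,1]^d$, with the uniform prior used in [2].

**Definition 3.** Fix $s\ge1$, $H>0$ and $m\in\{1,2,\dots,\infty\}$, and put $D=\lceil s\rceil-1$. A likelihood $\ell^j$ belongs to the class $\mathscr L$ if the following hold.

- Its signal space has at most $m+1$ points. For $m=\infty$, the signal space is arbitrary.
- The partial derivatives of $\psi^j:\Theta\to L^2$ of orders $1,\dots,D$ have norm at most $H$.
- The partial derivatives of order $D$ are Hölder continuous with exponent $s-D$ and constant $H$.

For $s=1$, this says that $\psi^j$ is Lipschitz. Set
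$$r=\min\{m,d\},\qquad\gamma=\frac sd+\frac1{(n-1)r}.$$
Every guarantee below is required for all $\ell^1,\dots,\ell^n\in\mathscr L$.

**Theorem 2.**

*(a) There are protocols of cost $k^{1/(2\gamma)+o(1)}$ whose sampling error tends to zero as $k\to\infty$, uniformly over $\mathscr L$. If $m\le d$, the cost is at most $Ck^{1/(2\gamma)}(\log k)^C$.*

*(b) For small $\varepsilon$ and every $k$, a protocol that learns to accuracy $\varepsilon$ costs at least $c\,\varepsilon^{-1/\gamma}$. For large $k$, a protocol with sampling error at most $1/8$ costs at least $c\,k^{1/(2\gamma)}$.*

Thus, given enough data, the best accuracy for $B$ bits is $B^{-\gamma+o(1)}$. For $m=\infty$, the passage from sampling to learning uses the estimator of Lemma 2(b) below in place of the empirical distribution.

The term $s/d$ in $\gamma$ comes from approximating the likelihoods, and the second term comes from the particles. Enlarging the signal space beyond $d+1$ points does not change the exponent. The lower bound also holds when only one agent has to learn, since that agent could announce its estimate with $O(\log(1/\varepsilon))$ more bits.

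**Corollary 1.** *Let $m<\infty$, and let each link carry one bit in each direction per observation round. The best accuracy that can be guaranteed at time $k$ is $k^{-\min\{1/2,\gamma\}+o(1)}$. The centralized rate $O(k^{-1/2})$ is attainable if $\gamma>1/2$ and unattainable if $\gamma<1/2$.*

For $m\ge d$, the condition $\gamma>1/2$ reads $d<2s+2/(n-1)$. With Lipschitz likelihoods, $d=3$ and $m\ge3$, two agents can keep the centralized rate and four cannot.

The next theorem shows that two stronger goals forfeit the second term of $\gamma$.

**Theorem 3.** *Let $m<\infty$.*

*(a) For small $\varepsilon$ and $k\ge C\varepsilon^{-2}$, the least cost of learning to accuracy $\varepsilon$ at every fixed $\theta^*$ is of order $\varepsilon^{-d/s}$.*

*(b) For large $k$, the least cost of outputting a distribution $\hat\mu$ with $\mathbb E\|\hat\mu-\mu\|_{TV}\le1/40$ is of order $k^{d/(2s)}$.*

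### A. An information inequality

The difficult case of Theorem 2(a) is $m>d$. We need to show that an agent who knows much about $\theta^*$ also knows much about which small cube contains it.

From now on, $\omega=1/\ln k$. We write $a\lesssim b$ for $a\le C(\ln k)^Cb$, and $a\approx b$ if also $b\lesssim a$. *With high probability* means with probability tending to one as $k\to\infty$, uniformly over $\mathscr L$. In this subsection we fix an agent $j$, drop its superscript, and write $Y_L$ for its first $L$ signals.

The first lemma is standard in Bayesian asymptotics; compare [18].

**Lemma 2.** *Let $1\le L\le k$. Each of the following holds with high probability.*

*(a) Fix a finite partition of $\Theta$ into sets of $h_j$-diameter at most $C\omega/\sqrt L$. The set $F$ containing $\theta^*$ satisfies $p(Y_L|F)\ge p(Y_L|\theta^*)/2$. The same is true for the pooled signals, with $h$ in place of $h_j$.*

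*(b) The maximum likelihood estimator over a grid of mesh $k^{-d-1}$ is within $h_j$-distance $\ln k/\sqrt L$ of $\theta^*$.*

*(c) The integral of $p(Y_L|\theta)$ over $\{\theta:h_j(\theta,\theta^*)\ge2\ln k/\sqrt L\}$ is at most $2k^{-d}p(Y_L|\theta^*)$.*

*Proof.* Part (a) follows from (1), (2) and the convexity of total variation.

Consider a grid point $\theta$ at distance at least $\ln k/\sqrt L$ from $\theta^*$. Markov's inequality for the square root of the likelihood ratio, together with (1), gives
$$\mathbb P\big(p(Y_L|\theta)>k^{-d}p(Y_L|\theta^*)\,\big|\,\theta^*\big)\le k^{d/2}e^{-(\ln k)^2/2}.$$
A union bound excludes these events. By (2), the grid point nearest $\theta^*$ has likelihood at least $p(Y_L|\theta^*)/2$ with high probability. This proves (b).

Let $[\theta]$ be the grid point nearest $\theta$. By (1),
$$\mathbb E\,\frac{\int|p(Y_L|\theta)-p(Y_L|[\theta])|\,d\theta}{p(Y_L|\theta^*)}\le Ck^{-d-1/2}.$$
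Markov's inequality and the bound at the grid points give (c). ∎

**Lemma 3.** *Let $P$ be a polynomial map of degree at most $D$, with $D\ge1$, from $[0,1]^d$ to a Hilbert space. Let $\sigma_1(x)\ge\dots\ge\sigma_d(x)$ be the singular values of its derivative. The following hold with $C=C(d,D)$.*

*(a) For $\lambda_1\ge\dots\ge\lambda_d\ge0$, the image of $\{x:\sigma_i(x)\le\lambda_i\text{ for all }i\}$ can be covered by $C\prod_i(1+\lambda_i)$ unit balls.*

*(b) For every unit ball $\mathcal B$, we have $\int_{P^{-1}(\mathcal B)}\prod_i(1+\sigma_i(x))\,dx\le C$.*

*Proof.* The coefficients of $P$ span a space of dimension at most $\binom{d+D}d$, so we may take the target to be Euclidean of that dimension.

Part (a) is Yomdin's quantitative Sard theorem for polynomial maps [17]. It bounds the number of $t$-balls needed to cover this image by $C\sum_{i=0}^d\lambda_1\cdots\lambda_i\,t^{-i}$, and we take $t=1$.

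For (b), the Cauchy–Binet formula bounds $\prod_i(1+\sigma_i^2)^{1/2}$ by the sum of the absolute $d\times d$ minors of the derivative of $x\mapsto(x,P(x))$. Each minor is the Jacobian of a polynomial map sending $P^{-1}(\mathcal B)$ into a cube of side $2$ in $\mathbb R^d$. By Bézout's theorem, a point has at most $D^d$ nondegenerate preimages. The area formula therefore bounds the integral of each absolute minor by $(2D)^d$. ∎

Let $\mathcal C_L$ be the partition of $\Theta$ into cubes of side
$$\varrho_L=1/\big\lceil(\sqrt L/\omega)^{1/s}\big\rceil .$$
On each cube, $\psi$ is within $C\varrho_L^s\le C\omega/\sqrt L$ of its Taylor polynomial of degree $D$. For $s>1$, let $\sigma_i(\theta)$ now denote the singular values of the derivative of $\psi$, and put
$$J(x)=\prod_{i=1}^d\big(1+x\,\sigma_i(\theta^*)\big).$$
The numbers $4\sigma_i^2$ are the eigenvalues of the Fisher information. The next lemma is a local, uniform counterpart of the formula of Clarke and Barron [19].

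**Lemma 4.** *Let $s>1$ and $1\le L'\le L\le k$, and let $I\in\mathcal C_L$ contain $\theta^*$. With high probability,*
$$\frac{p(Y_{L'}|\theta^*)}{p(Y_{L'}|I)}\approx J\big(\varrho_L\sqrt{L'}\big).$$

*Proof.* Write $\varrho=\varrho_L$ and $J=J(\varrho\sqrt{L'})$. Round each $\max\{\sigma_i(\theta),1/k\}$ up to a power of two, $\lambda_i$. This splits $\Theta$ into $\Lambda\lesssim1$ classes $E_\lambda$. Put $J_\lambda(x)=\prod_i(1+x\lambda_i)$.

Let $t\ge\omega/\sqrt{L'}$, so that $t\ge\varrho^s$ and $\varrho/t\le k$. On any cube $I$, rescale the domain to $[0,1]^d$ and divide $\psi$ by $t$. The resulting map and its derivative are within $C$ of its Taylor polynomial and the derivative of that polynomial. So on $E_\lambda$, one plus the $i$-th singular value of the polynomial is comparable to $1+\lambda_i\varrho/t$. Lemma 3 gives two conclusions.

- (i) The set $E_\lambda\cap I$ splits into at most $CJ_\lambda(\varrho/t)$ parts of $h_j$-diameter at most $Ct$.
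- (ii) Every $h_j$-ball of radius $2t$ meets $E_\lambda\cap I$ in volume at most $C\varrho^d/J_\lambda(\varrho/t)$.

For the upper bound, take $t=\omega/\sqrt{L'}$ and apply (i) to all cubes and classes. The parts of volume below $\omega\varrho^d/(\Lambda J_\lambda(\varrho/t))$ have total volume at most $C\omega$. With high probability, the part $F$ containing $\theta^*$ therefore has $|F|\gtrsim\varrho^d/J$. By Lemma 2(a),
$$p(Y_{L'}|I)\ge\varrho^{-d}|F|\,p(Y_{L'}|F)\gtrsim p(Y_{L'}|\theta^*)/J .$$

For the lower bound, take $t=\ln k/\sqrt{L'}$. With probability at least $1-\omega$, the class $E_\lambda$ containing $\theta^*$ has conditional probability at least $\omega/\Lambda$ given $(Y_{L'},I)$. Hence
$$p(Y_{L'}|I)\lesssim\varrho^{-d}\int_{E_\lambda\cap I}p(Y_{L'}|\theta)\,d\theta .$$
Split the integral at distance $2t$ from $\theta^*$. By (ii) and (2), the inner part is $\lesssim\varrho^dp(Y_{L'}|\theta^*)/J$ with high probability. By Lemma 2(c), the outer part obeys the same bound, because $J/\varrho^d\lesssim k^{d/2}$. ∎

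The next lemma says that at least a fraction $1/s$ of the information in the signals is information about the cube.

**Lemma 5.** *Let $s\ge1$ and $\eta>0$. Let $I\in\mathcal C_k$ contain $\theta^*$, and put $A=p(Y_k|\theta^*)/p(Y_k)$. With high probability,*
$$\frac{p(Y_k|I)}{p(Y_k)}\ge k^{-\eta}A^{1/s}.$$

*Proof.* The claim is equivalent to
$$\frac{p(Y_k|\theta^*)}{p(Y_k|I)}\le k^\eta A^{1-1/s}.\tag{5}$$
For $s=1$, the left side is at most $2$ by Lemma 2(a). Let $s>1$, and define
$$b_i=\big(-\log_k\sigma_i(\theta^*)\big)_+\in[0,\infty],\qquad\Phi(x)=\sum_{i=1}^d(x-b_i)_+ .$$
Since the $\sigma_i$ are bounded, $\log_kJ(k^x)=\Phi(x)+o(1)$ uniformly.

Fix an integer $T>d/\eta$. For $0\le l\le T$, put $L_l=\lceil k^{l/T}\rceil$ and $x_l=(1-1/s)\,l/(2T)$. Then, for $l\ge1$,
$$\varrho_{L_l}\sqrt{L_l}\approx k^{x_l},\qquad\varrho_{L_l}\sqrt{L_{l-1}}\approx k^{x_l-1/(2T)} .$$
Let $I_l\in\mathcal C_{L_l}$ contain $\theta^*$, and let $Z_l$ be the block of signals numbered $L_{l-1}+1,\dots,L_l$. The chain rule gives
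$$A=\frac{p(Y_1|\theta^*)}{p(Y_1)}\prod_{l=1}^T\frac{p(Z_l|\theta^*)}{p(Z_l|Y_{L_{l-1}})}.$$

By (2), the first factor is at least $\omega$ with high probability. Applying (2) conditionally on $(Y_{L_{l-1}},I_l)$ shows that, with high probability, the $l$-th factor of the product is at least
$$\omega\,\frac{p(Z_l|\theta^*)}{p(Z_l|Y_{L_{l-1}},I_l)}=\omega\,\frac{p(Y_{L_l}|\theta^*)/p(Y_{L_l}|I_l)}{p(Y_{L_{l-1}}|\theta^*)/p(Y_{L_{l-1}}|I_l)}.$$
Lemma 4 evaluates the numerator and the denominator. It follows that
$$\log_kA\ge\sum_{l=1}^T\Big[\Phi(x_l)-\Phi\Big(x_l-\frac1{2T}\Big)\Big]-o(1).$$

The $i$-th summand of $\Phi$ contributes a nonnegative amount to every bracket. It contributes exactly $1/(2T)$ whenever $x_l\ge b_i+1/(2T)$, and there are at least $(x_T-b_i-1/(2T))_+/x_1$ such indices $l$. Therefore
$$\Big(1-\frac1s\Big)\log_kA\ge\Phi(x_T)-\frac d{2T}-o(1).$$
By Lemma 4, the left side of (5) is $k^{\Phi(x_T)+o(1)}$. This proves (5). ∎

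### B. The protocols

*Proof of Theorem 2(a).* Put $R_0=k^{1/(2\gamma)}$.

**Reduction to a finite set.** It suffices to construct a proposal density $Q$ and a number $R\le k^C$ such that $\mu(\theta^*)\le RQ(\theta^*)$ with high probability.

To see this, divide $\Theta$ into $k^d$ equal cubes and replace each likelihood by its value at the center of the cube. By (1), this changes the joint law of $(\theta^*,Y)$ by $O(k^{-1/2})$ in total variation. It therefore changes the posterior by $O(k^{-1/2})$ in expected total variation. The quantity $\int(\mu-RQ)_+$ lies in $[0,1]$, is $1$-Lipschitz in $\mu$ for total variation, and cannot increase when both measures are aggregated over cubes. So $\Delta\to0$ in the finite model.

Run the procedure of Section III on the cubes and output a uniform point of the selected cube. By Proposition 1, this takes $\lesssim R$ bits and has vanishing sampling error.

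**The case $m\le d$.** Put $t=R_0^{-s/d}$. Then $t\ge k^{-1/2}$, and the definition of $\gamma$ gives
$$t^{-d/s}=(t\sqrt k)^{m(n-1)}=R_0 .$$
Each agent $j\ge2$ announces its signal counts and a function $\tilde\psi^j$ within $t$ of $\psi^j$ everywhere. Rounded Taylor polynomials on cubes of side about $ct^{1/s}$ do this with $\lesssim R_0$ bits.

Let $\mathcal G$ be a fixed maximal $(\omega/\sqrt k)$-separated set of nonnegative unit vectors in $\mathbb R^{m+1}$. A ball of radius $2t$ contains at most $K=C(t\sqrt k/\omega)^m$ of them. Define the subprobability densities
$$q^j(y|\theta)=\frac1K\sum_{g\in\mathcal G:\ \|g-\tilde\psi^j(\theta)\|\le2t}\ \prod_{l=1}^kg(y_l)^2 .$$
Agent 1 can evaluate $q^j(Y^j|\cdot)$ from the announcements, so it knows the proposal of Section III-A with $i=1$.

At $\theta=\theta^*$, one vector in the sum is within $\omega/\sqrt k$ of $\psi^j(\theta^*)$. By (1) and (2), we have $p^j(Y^j|\theta^*)\le2Kq^j(Y^j|\theta^*)$ with high probability. Then (3) gives
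$$\mu(\theta^*)/Q(\theta^*)\le(2K)^{n-1}/\omega\lesssim R_0 .$$

**The case $m>d$.** Here $r=d$, and the definition of $\gamma$ gives
$$R_0^{\,1+1/(s(n-1))}=k^{d/(2s)}.\tag{6}$$
Fix $\eta\in(0,1)$. Let $\hat\theta^j$ be agent $j$'s estimator from Lemma 2(b) with $L=k$, and let $P^j_I$ be the Taylor polynomial of $\psi^j$ on $I\in\mathcal C_k$. The agents build a public density $Q_0$ in three steps.

1. Each agent $j$ lists all cubes $I\in\mathcal C_k$ with $\mu^j(I)\ge k^{-2\eta}/R_0$. At most $nk^{2\eta}R_0$ cubes are listed in total.
2. For every listed cube, each agent $j$ announces the real polynomial $\theta\mapsto\|P^j_I(\theta)-\psi^j(\hat\theta^j)\|^2$, with uniform error at most $1/k$. Its degree and coefficients are bounded, so this takes $O(\log k)$ bits per cube.
3. Let $W_I$ be the subset of $I$ where all $n$ announced polynomials are at most $4(\ln k)^2/k$. Let $Q_0$ be the average, over the listed cubes, of the uniform densities on the sets $W_I$. Use $\pi$ wherever this is undefined.

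The proposal $Q$ is the average of $Q_0,\mu^1,\dots,\mu^n$. Let $i$ maximize $A_i$, and let $I$ contain $\theta^*$. We work on the high-probability events of (4) and of Lemmas 2 and 5, for all agents.

If $A_i\le R_0^{1/(n-1)}$, then (4) gives $\mu(\theta^*)/Q(\theta^*)\lesssim R_0$.

Otherwise, Lemma 5 and (6) give
$$\mu^i(I)=|I|\,\frac{p^i(Y^i|I)}{p^i(Y^i)}\gtrsim k^{-\eta}k^{-d/(2s)}R_0^{1/(s(n-1))}=k^{-\eta}/R_0 .$$
So $I$ is listed when $k$ is large. Lemma 2(b) and the Taylor bound show that $\theta^*\in W_I$.

It remains to bound $|W_I|$. On each cube of $\mathcal C_k$, the map $\mathbf P=(P^1,\dots,P^n)$ takes values in a Euclidean space of bounded dimension. Partition the cube into the preimages $F$ of grid cells of side $\omega/\sqrt k$ in that space. These parts have $h$-diameter at most $C\omega/\sqrt k$ and do not depend on the signals.

Let $F^+$ be the union of the parts of the same cube whose grid cells lie within $C\ln k/\sqrt k$ of the cell of $F$. Each part belongs to $\lesssim1$ such unions, so $\sum_F|F^+|\lesssim1$, where the sum runs over the parts of all cubes. By Markov's inequality, the part $F$ containing $\theta^*$ satisfies $|F^+|\lesssim|F|$ with high probability.

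Every $\theta\in W_I$ has $\|\mathbf P(\theta)-\mathbf P(\theta^*)\|\le C\ln k/\sqrt k$, so $W_I\subseteq F^+$. Lemma 2(a) for the pooled signals gives $\mu(\theta^*)\le2/|F|$. The event that $\theta^*$ lies in a null set $W_I$ has probability zero, because $\mu$ has a density. Hence
$$\frac{\mu(\theta^*)}{Q_0(\theta^*)}\le\frac2{|F|}\cdot nk^{2\eta}R_0\,|W_I|\lesssim k^{2\eta}R_0 .$$

The total cost is $\lesssim k^{2\eta}R_0$ for each fixed $\eta$. Letting $\eta$ tend to zero sufficiently slowly completes the proof. ∎

### C. Lower bounds and remaining proofs

Choose $\kappa>0$ with $(1-2\kappa)^d\ge79/80$. Let $\chi:[0,1]\to[0,1]$ be smooth, zero near the endpoints, and equal to one exactly on $[\kappa,1-\kappa]$. For a vector $x$, write $\chi(x)=\prod_i\chi(x_i)$.

Divide $\Theta$ into $V$ equal cubes. Describe a point by its cube $z$ and its rescaled position $\xi\in[0,1]^d$ in that cube. Call $\{\chi(\xi)=1\}$ the *core*. Put $a=c_0V^{-s/d}$, where $c_0$ is a small constant.

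*Proof of Theorem 2(b).* Define $w\in[0,1]^r$ by $w=\xi$ if $r=d$, and by $w=\chi(\xi)(\xi_1,\dots,\xi_r)$ if $r<d$. Put $u_i=(w_i-\kappa)/(1-2\kappa)$. Given shifts $\alpha^j_z\in\mathbb G=(\mathbb R/\mathbb Z)^r$, let
$$\ell^j(i|\theta)=\frac1{2r}+a\,\chi(w)\cos\big(2\pi(u_i+\alpha^j_{z,i})\big),\qquad i=1,\dots,r,\tag{7}$$
and give the remaining mass to the symbol $0$.

The perturbation vanishes near the boundary of each cube, and all probabilities are bounded away from zero. The derivatives of $\psi^j$ of order $q$, for $1\le q\le D+1$, are therefore $O(aV^{q/d})$. Interpolating between orders $D$ and $D+1$ shows that $\ell^j\in\mathscr L$ when $c_0$ is small.

Suppose a protocol of cost $B$ learns to accuracy $\varepsilon$. We apply it to the inputs of Lemma 1. Agent $j$ uses the likelihood (7) and simulates $k$ signals, giving symbol $i\ge1$ probability $\frac1{2r}+a\cos(2\pi v^j_i)$. Afterwards it announces whether all these probabilities are within $2\varepsilon$ of $\ell^j(i|\hat\theta)$.

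Under $\mathbb P_1$, this is exactly the learning problem with $\theta^*$ conditioned on the core. All agents therefore accept with probability at least $1-\frac14\cdot\frac{80}{79}\ge\frac23$.

Under $\mathbb P_0$, the vector $(\cos2\pi v^j_i)_{i,j}\in\mathbb R^{nr}$ is independent of the shifts and has a fixed absolutely continuous law. If all agents accept, this vector lies within $2\varepsilon/a$, in each coordinate, of the image of one of the $V$ maps
$$w\mapsto\big(\chi(w)\cos2\pi(u_i+\alpha^j_{z,i})\big)_{i,j}.$$
These maps are uniformly Lipschitz on $[0,1]^r$. For $\varepsilon\le a$, the neighborhoods of their images have total volume at most
$$CV(\varepsilon/a)^{(n-1)r}=C'(\varepsilon V^\gamma)^{(n-1)r}.$$

Choose $V$, a $d$-th power of order $\varepsilon^{-1/\gamma}$, so that $\varepsilon V^\gamma$ is at most a small constant. Then $\varepsilon\le a$, and absolute continuity makes the acceptance probability at most $1/6$. Lemma 1 gives $n(B+n)/(2V)\ge1/4$, so $B\ge c\varepsilon^{-1/\gamma}$.

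These likelihoods have finite signal sets. On them, sampling error at most $1/8$ implies learning to accuracy $Ck^{-1/2}$, which proves the second claim. ∎

*Proof of Corollary 1.* In $k$ rounds, the links carry at most $n^2k$ bits. Theorem 2(b) gives the lower bound $ck^{-\gamma}$, and $ck^{-1/2}$ is the usual parametric lower bound.

For the upper bound, fix a small $\eta>0$. At each time $T$ that is a power of two, start the protocol of Theorem 2(a) on the first $\lfloor\min\{T,T^{2\gamma-\eta}\}\rfloor$ signals. Its cost is $o(T)$, and relaying one bit takes at most $n$ rounds. For large $T$, it therefore ends before time $2T$. The agents always use the latest output. If $\gamma>1/2$, a small enough $\eta$ allows all $T$ signals to be used. Otherwise, let $\eta$ tend to zero slowly. ∎

*Proof of Theorem 3.* By the Kolmogorov–Tikhomirov entropy bound [20], an agent can name a member of $\mathscr L$ whose square root is uniformly within $t$ of its own $\psi^j$, using $Ct^{-d/s}$ bits.

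For the upper bound in (a), take $t=c\varepsilon$. The agents also announce the square roots of their empirical distributions to accuracy $t$, and output a best-fitting hypothesis. For the upper bound in (b), take $t=c/\sqrt k$. The agents announce their counts and output the posterior of the announced model, which is accurate enough by (1).

For the lower bounds, associate with a set $Z$ of cubes the binary likelihood
$$\ell_Z(1|\theta)=\tfrac12+a\,\chi(\xi)\,\mathbf 1\{z\in Z\}.$$
As above, it belongs to $\mathscr L$. Agents not mentioned below have uninformative signals.

(a) Choose $V$ of order $\varepsilon^{-d/s}$ with $a>2\varepsilon$. Agents 1 and 2 hold sets $Z_1,Z_2$, use the likelihoods $\ell_{Z_1},\ell_{Z_2}$, and simulate signals of mean $\frac12+a$. If the sets intersect, these signals have the law generated by a core point of a common cube. An estimate of accuracy $\varepsilon$ then lies in a common cube, which the agents verify with two bits. This decides set disjointness on $V$ elements with error at most $1/4$, a task that requires $cV$ bits [21].

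(b) Choose an even $V$ of order $k^{d/(2s)}$ with $ka^2\ge160$. Pair the cubes, and let $Z$ contain one cube from each pair, selected by independent fair bits. Give agent 1 the likelihood $\ell_Z$, and let $U$ be the union of the cubes outside $Z$. The posterior is constant on $U$, so its distance from the uniform law on $U$ is $\mu(U^c)$.

Draw $\theta'$ from $\mu$. Then $(\theta',Y)$ has the same law as $(\theta^*,Y)$. If $\theta^*\in U$ and $\theta'$ is a core point outside $U$, the two signal means differ by $a$, so one of them is at least $a/2$ from the empirical mean. Chebyshev's inequality gives
$$\mathbb E\big[\mathbf 1\{\theta^*\in U\}\,\mu(U^c)\big]\le\frac1{80}+\frac2{ka^2}\le\frac1{40}.$$

Condition on $\theta^*\in U$. This event has probability $1/2$ for every $Z$, so the bits remain fair and independent. The expected distance of $\hat\mu$ from the uniform law on $U$ is then at most $1/10$.

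In each pair, guess that the cube of larger $\hat\mu$-mass belongs to $U$. A wrong guess contributes at least $2/V$ to the $L^1$ distance, so the expected fraction of wrong guesses is at most $1/5$. Fano's inequality, summed over the $V/2$ bits, gives $B\ge cV$. ∎

## VI. Conclusions

We determined the communication exponent of distributed learning with private likelihoods on a continuum of hypotheses. This gives a quantitative answer to the question of finite parametrizations raised in [2]. Uniformly over a smoothness class, any scheme that keeps the centralized rate must exchange a number of bits that grows as a power of the sample size. Combining parametric approximation with particles attains the smallest possible power, and communicating the whole belief does not.

The results have several limits. The number of agents is fixed, and we have not tracked how the constants depend on it or on the graph. Local computation is not counted. The lower bounds are minimax, so a particular well-conditioned model may be much cheaper. It remains open to remove the factor $k^{o(1)}$ for $m>d$, to decide whether the exact centralized rate is attainable at $\gamma=1/2$, and to treat misspecified likelihoods.

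## References

[1] A. Jadbabaie, P. Molavi, A. Sandroni and A. Tahbaz-Salehi, "Non-Bayesian social learning," *Games and Economic Behavior*, vol. 76, 2012.

[2] A. Nedić, A. Olshevsky and C. A. Uribe, "Distributed learning with infinitely many hypotheses," arXiv:1605.02105, 2016.

[3] C. A. Uribe, A. Olshevsky and A. Nedić, "Nonasymptotic concentration rates in cooperative learning," Parts I and II, *IEEE Trans. Control of Network Systems*, vol. 9, 2022.

[4] B. Wu and C. A. Uribe, "Frequentist guarantees of distributed (non)-Bayesian inference," arXiv:2311.08214, 2023.

[5] A. Mitra, J. A. Richards, S. Bagchi and S. Sundaram, "Distributed inference with sparse and quantized communication," *IEEE Trans. Signal Processing*, vol. 69, 2021.

[6] M. T. Toghani and C. A. Uribe, "Communication-efficient distributed cooperative learning with compressed beliefs," *IEEE Trans. Control of Network Systems*, vol. 9, 2022.

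[7] O. Hlinka, O. Slučiak, F. Hlawatsch, P. M. Djurić and M. Rupp, "Likelihood consensus and its application to distributed particle filtering," *IEEE Trans. Signal Processing*, vol. 60, 2012.

[8] M. Gerber and K. Heine, "Perturbed Bayesian inference for online parameter estimation," arXiv:1809.11108, 2018.

[9] J. C. Duchi, M. I. Jordan, M. J. Wainwright and Y. Zhang, "Optimality guarantees for distributed statistical estimation," arXiv:1405.0782, 2014.

[10] Y. Han, A. Özgür and T. Weissman, "Geometric lower bounds for distributed parameter estimation under communication constraints," arXiv:1802.08417, 2018.

[11] P. Gopalan, R. Meka, P. Raghavendra, M. Singhal and A. Wigderson, "The communication complexity of distributed estimation," arXiv:2511.21015, 2025.

[12] L. Babai, P. Frankl and J. Simon, "Complexity classes in communication complexity theory," *Proc. FOCS*, 1986.

[13] N. Dershowitz, R. Oshman and T. Roth, "The communication complexity of multiparty set disjointness under product distributions," *Proc. STOC*, 2021.

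[14] D. B. Rubin, "Using the SIR algorithm to simulate posterior distributions," *Bayesian Statistics 3*, 1988.

[15] S. Chatterjee and P. Diaconis, "The sample size required in importance sampling," *Annals of Applied Probability*, vol. 28, 2018.

[16] N. S. Bakhvalov, "On the approximate calculation of multiple integrals," 1959; English translation in *Journal of Complexity*, vol. 31, 2015.

[17] Y. Yomdin, "The geometry of critical and near-critical values of differentiable mappings," *Mathematische Annalen*, vol. 264, 1983. See also Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics 1834, Springer, 2004.

[18] L. Birgé, "About the non-asymptotic behaviour of Bayes estimators," *Journal of Statistical Planning and Inference*, vol. 166, 2015.

[19] B. S. Clarke and A. R. Barron, "Information-theoretic asymptotics of Bayes methods," *IEEE Trans. Information Theory*, vol. 36, 1990.

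[20] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Matematicheskikh Nauk*, vol. 14, 1959.

[21] B. Kalyanasundaram and G. Schnitger, "The probabilistic communication complexity of set intersection," *SIAM Journal on Discrete Mathematics*, vol. 5, 1992.
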